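# Trading a Weak Hint for Value at the Optimal Rate in Nonmonotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that we must maximize a non-negative submodular function, given by a value oracle, and we receive a set that resembles an optimal solution only slightly more than a random set does. Each element is placed correctly with a known probability $1/2+\varepsilon$, independently of the others. The value of this hint can be close to $1/4$ of the optimum, whereas the best approximation ratio achievable without it is $1/2$.

We show that, as $\varepsilon\to0$, the structural advantage of the hint can be exchanged for value at a rate of exactly one. For every small fixed $\varepsilon$ we give a polynomial time algorithm with ratio $1/2+\varepsilon-O(\varepsilon^{1.04})$, and any fixed ratio above $1/2+\varepsilon$ requires exponentially many queries.

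This also determines the leading term in the cost of passing the $1/2$ barrier with no hint. For small fixed $\varepsilon$ and a large ground set of size $n$, a $(1/2+\varepsilon)$-approximation takes $\exp((2+O(\varepsilon^{0.04}))\varepsilon^2n)$ queries.

## 1 Introduction

A solution may have much in common with an optimal solution $OPT$ and still be worth little. Feldman, Naor and Schwartz [10] asked when such structural similarity can be converted into value. They studied the Nonmonotone Submodular Maximization problem (NSM), in which we are given a value oracle for a non-negative submodular function $f$ on a ground set $\mathcal E$ of size $n$, and look for a set maximizing $f$. Their structural continuous greedy algorithm improved the approximation ratio from $0.41$ to $0.42$.

The double greedy algorithm [4] later reached $1/2$, which is the best possible [9]. This leaves the question of whether structural similarity can take us *beyond* $1/2$, and at what rate of exchange. We answer it for weak, independent hints.

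An *$\varepsilon$-hint* is a random set $S$ that agrees with a fixed optimal solution $OPT$ on every element independently with probability $1/2+\varepsilon$. The function is fixed before the hint is drawn, and the algorithm receives $\varepsilon$ and a single hint. All approximation ratios are in expectation.

**Theorem 1.** *For every sufficiently small $\varepsilon>0$, there is a randomized algorithm for NSM that, given an $\varepsilon$-hint, runs in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n)$ and has an approximation ratio of $1/2+\varepsilon-O(\varepsilon^{1.04})$.*

**Theorem 2.** *For all fixed $\varepsilon\in(0,1/2)$ and $\zeta>0$, a $(1/2+\varepsilon+\zeta)$-approximation for NSM requires $e^{\Omega(\zeta^2n)}$ queries, even given an $\varepsilon$-hint.*

Since a hint can also be guessed, we get a result about the standard problem. Let $H$ be the binary entropy function.

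**Theorem 3.** *Consider NSM with no hint, and let $n$ tend to infinity.*

*(a) For every fixed $\alpha\in(1/2,1)$, an $\alpha$-approximation requires $\Omega_\alpha(2^{(1-H(\alpha))n}/n^2)$ queries.*

*(b) For every sufficiently small fixed $\varepsilon>0$, a $(1/2+\varepsilon)$-approximation can be found in time $\exp((2+O(\varepsilon^{0.04}))\varepsilon^2n)$.*

Since $(1-H(1/2+\varepsilon))\ln2=2\varepsilon^2+O(\varepsilon^4)$, the two exponents have the same leading term. To this accuracy, finding a $1/2+\varepsilon$ fraction of the optimal value is as hard as blindly guessing a $1/2+\varepsilon$ fraction of the optimal solution.

Our bounds match to first order as $\varepsilon\to0$. We do not determine the exact ratio for a fixed $\varepsilon$, and we do not know whether Theorem 3(a) is tight for every $\alpha$.

### 1.1 The Calibrated Rounding Algorithm

The main tool is an algorithm that receives a vector having a weighted correlation $c$ with $OPT$, and exceeds $1/2$ by an amount nearly linear in $c$. It makes no assumption on how the vector was produced.

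The algorithm holds a *belief* $b\in[-1,1]^{\mathcal E}$, which stands in for the $\pm1$ indicator vector of $OPT$. By guessing a number of bits that does not depend on $n$, it makes $b$ indistinguishable from that indicator in all the linear tests used in the analysis. Steering double greedy according to $b$ gains an amount quadratic in $b$, which is too little for our purpose.

We therefore study the instances on which this gain is small, and show that they behave like cut functions of bipartite graphs in two ways. First, their gradient is nearly affine along the main diagonal of the cube. Second, displacing the center of the cube in a direction correlated with $OPT$ yields a gradient that is also correlated with $OPT$. Together, these facts allow us to magnify the small coordinates of $b$ without losing value.

### 1.2 Taking Advantage of the Hint

Applying this tool to the hint itself would give a rate far below one. Instead, we apply it to the *gradient* at the hint.

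If this gradient is noisy, a randomly initialized double greedy algorithm already exceeds $1/2+\varepsilon$. Otherwise, most of its coordinates are very small, so it can be clipped and scaled up. Any correlation of order $\varepsilon$ with $OPT$ then becomes much larger than $\varepsilon$, and calibrated rounding succeeds. In the remaining case, the gradient at the hint is uncorrelated with $OPT$. The structural similarity of the hint then certifies that the center of a suitable subcube has value $1/2+\varepsilon-o(\varepsilon)$.

### 1.3 Related Work

Noisy predictions of this kind were studied for Max Cut and other constraint satisfaction problems by Cohen-Addad et al. [7] and Ghoshal et al. [11], and more recently in streaming [8] and exact exponential algorithms [3]. Our distinction between noisy and quiet gradients parallels the distinction between low and high degrees in [7]. We are not aware of a published guarantee above $1/2$ for general NSM with arbitrarily weak hints.

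Nemhauser and Wolsey [14] studied the tradeoff between queries and approximation for monotone functions under a cardinality constraint. For NSM, Feige et al. [9] proved that a ratio of $1/2+\varepsilon$ requires $e^{\Omega(\varepsilon^2n)}$ queries. Our hard instance is a small modification of theirs, and our main contribution is the matching algorithm. For comparison, guessing $OPT$ on a random $2\varepsilon$ fraction of the elements and then running double greedy takes about $2^{2\varepsilon n}$ time.

We use the potential function of [4] in continuous time, as in [5]. Bounding the optimum by an expression that is linear in its difference from the algorithm's state is central to the recent results on constrained maximization [1, 2, 6]. The map $b\mapsto1/2+b/4$ is Trevisan's rounding for directed cuts [15]. Our calibration lemma is the usual boosting argument [12, 16]. Li et al. [13] proved an earlier stability result for NSM, showing that $1/2$ can be beaten whenever a random set is worth noticeably less than half of the optimum.

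**Organization.** Section 2 contains the notation and three basic lemmata. Section 3 presents calibrated rounding, and Section 4 proves Theorem 1. Theorems 2 and 3 are proved in Appendices A and B.

## 2 Preliminaries

We scale $f$ so that $f(OPT)=1$. Let $o$ be the indicator vector of $OPT$, and let $\bar o=1-o$ and $s=o-\bar o$. Products, absolute values, positive parts and inequalities of vectors are coordinatewise. A scalar in place of a vector denotes a constant vector, and all hidden constants are absolute. Throughout,
$$\delta=\varepsilon^{1/24},\qquad \lambda=2\varepsilon(1-2\delta).$$

The random set $R(z)$ contains every element $i$ independently with probability $z_i$. We work with a slightly contracted multilinear extension,
$$F(z)=\mathbb E\big[f\big(R(\varepsilon^2+(1-2\varepsilon^2)z)\big)\big].$$
It suffices to find a point with a large value of $F$. The function $F$ is multilinear and takes values in $[0,1]$. Its gradient is nonincreasing, and hence $F$ is concave along non-negative directions. Let $\omega=(\nabla F(0))_++(-\nabla F(1))_+$.

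**Lemma 1.** *We have $F(o)\ge1-2\varepsilon^2$, $\|\omega\|_1\le2\varepsilon^{-2}$, and $|\nabla F(z)|\le\omega$ for every $z$.*

*Proof.* Let $F_0$ be the uncontracted extension. By concavity and non-negativity, lowering the coordinates of $OPT$ from $1$ to $1-\varepsilon^2$ retains a $1-\varepsilon^2$ fraction of the value. The same holds when we then raise the other coordinates to $\varepsilon^2$.

For any set $K$, concavity gives
$$\varepsilon^2\sum_{i\in K}\partial_iF_0(\varepsilon^2)\le F_0(\varepsilon^2)-F_0(\varepsilon^21_{\mathcal E-K})\le1 .$$
Thus $\|(\nabla F(0))_+\|_1\le\varepsilon^{-2}$, and the other term of $\omega$ is symmetric. The last claim follows from $\nabla F(1)\le\nabla F(z)\le\nabla F(0)$. ∎

A *test* maps every belief $b\in[-1,1]^{\mathcal E}$ to a vector $v(b)$ with $|v(b)|\le4\omega$. A belief $b$ is *calibrated* for the test if $|\langle v(b),s-b\rangle|\le\varepsilon^2$.

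**Lemma 2.** *Given $k$ tests, one can compute, without knowing $s$, a list of $(2k+1)^{O(\varepsilon^{-8})}$ beliefs, one of which is calibrated for all the tests.*

*Proof.* Start with $b=0$. A step chooses a test and a sign, adds $\pm\varepsilon^4v(b)/(32\omega)$ to $b$, and clips the result to $[-1,1]$. Here $0/0=0$. The potential $\langle\omega,(b-s)^2\rangle$ is initially at most $2\varepsilon^{-2}$. If some test is violated, the corresponding step decreases the potential by at least
$$2\cdot\frac{\varepsilon^4}{32}\cdot\varepsilon^2-\Big(\frac{\varepsilon^4}{32}\Big)^2\cdot16\|\omega\|_1\ge\frac{\varepsilon^6}{32}.$$
It therefore suffices to list all the beliefs reachable within $64\varepsilon^{-8}$ steps. ∎

A *restriction* $G$ of $F$ is obtained by fixing the coordinates outside some set $N$ to values in $[0,1]$. When we discuss $G$, all vectors, including $o$, $s$ and beliefs, are restricted to $N$. Define
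$$P=G(o),\qquad I=2P+G(0)+G(1),\qquad D=2P-G(0)-G(1).$$
We call $G$ *admissible* if $I\ge2-\varepsilon$. We write $G(x;y)$ for the value of $G$ at the point that equals $x$ on $OPT$ and $y$ elsewhere.

A *shrinking path* on $K\subseteq N$, with *steering* $\varrho(\tau)\in[-1/2,1/2]^K$, starts from $X(0)=0$ and $Y(0)=1$. It moves only the coordinates of $K$, with velocities $X'=1/2+\varrho$ and $Y'=-1/2+\varrho$. At time $1$, the two points agree on $K$. Let $A=\nabla G(X)$ and $B=-\nabla G(Y)$, and note that $A+B\ge0$.

**Lemma 3.** *For $\eta\in[0,1]$, let $J=2(1+\eta)G(Y;X)+(1-\eta)(G(X)+G(Y))$. Then, with inner products taken over $K$,*
$$J(1)-J(0)\ge\int_0^1\Big[\big\langle A-B,\,2\varrho-\tfrac{1+\eta}{2}s\big\rangle+\big\langle A+B,\,(1+\eta)\varrho s-\eta\big\rangle\Big]d\tau .$$

*Proof.* The derivative of $G(X)+G(Y)$ is $\langle A,1/2+\varrho\rangle+\langle B,1/2-\varrho\rangle$. The gradient at $(Y;X)$ lies between $-B$ and $A$, so the derivative of $G(Y;X)$ is at least $-\langle A,o(1/2-\varrho)\rangle-\langle B,\bar o(1/2+\varrho)\rangle$. Now substitute $o=(1+s)/2$ and $\bar o=(1-s)/2$. ∎

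The right hand side is affine in $s$, and the coefficient vector of $s$ is bounded by $4\omega$. When the path is determined by $b$, we call this vector the *test of the path*. If $b$ is calibrated for it, we may replace $s$ by $b$ in Lemma 3 at a cost of $\varepsilon^2$.

**Remark.** We describe the algorithms with exact access to $F$, its gradient and their integrals. Sampling estimates these to any inverse polynomial accuracy with high probability, which suffices. In Lemma 2, use an upper estimate of $\omega$ increased by $\Theta(1/n)$, taking the scale from $F(1/2)\ge1/4$ [9]. A step along an estimate of a violated test then still decreases the potential by $\Omega(\varepsilon^6)$. In every other use, an estimate changes the inequality in question by at most $\mathrm{poly}(1/\varepsilon)$ times its $\ell_1$ error.

## 3 The Calibrated Rounding Algorithm

Fix a restriction $G$. For a scalar $m$, let $g(m)=\nabla G(m)$. With $\mu$ uniform in $[0.2,0.3]$, define
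$$W=2\,\mathbb E[g(\mu)-g(\mu+\tfrac12)],\qquad \gamma=\mathbb E[2\mu\,g(\mu)+(1-2\mu)\,g(\mu+\tfrac12)].$$
Thus $\gamma-(m-1/2)W$ is the average affine interpolation of $g$ between $\mu$ and $\mu+1/2$. Note that $0\le W\le2\omega$.

Let $\pi(m)=e^{-12|m-1/2|}$. Let $k(\tau)=\pi(\tau/2)/2$ for $\tau\ge0.2$, and $k(\tau)=0$ otherwise. A belief $b$ determines two shrinking paths on $N$: the *first* has steering $b/4$, and the *second* has steering $(1+k(\tau))b/4$. For every power of two $a\in(\varepsilon/2,1]$, let $u^a$ be the vector $b/a$ clipped to $[-1,1]$.

> **Calibrated Rounding** $(G,h)$, where $|h|\le W$:
> 1. Apply Lemma 2 with the following tests: $h$, $\gamma$, $\int_{0.1}^{0.9}\pi(m)g(m)\,dm$, the tests of the two paths and, for every $a$, both $Wu^a$ and $\int_0^{0.1}\nabla G(1/2+\kappa u^a)\,d\kappa$.
> 2. For every listed belief, take as candidates the endpoints of the two paths and all the points $1/2+u^a/10$ and $1/2-u^a/20$.
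> 3. Add the candidates $1/2$ and $1/2+d^*$, where $d^*_i=\delta\,\mathrm{sign}(\gamma_i)$ if $|\gamma_i|>\delta W_i$, and $d^*_i=0$ otherwise.
> 4. Return the best candidate.

**Theorem 4.** *Suppose that $G$ is admissible and $|h|\le W$. Let $M$ be the value returned, and let $\sigma=\max\{\varepsilon,M-1/2\}$. Then $M\ge1/2-O(\varepsilon)$ and*
$$|\langle h,s\rangle|=O(\sigma\log(1/\varepsilon)).$$

For the rest of the section, $G$ is admissible and $b$ is the calibrated belief in the list. We start by measuring the slack in two standard inequalities. For $m\in(0,1)$, let
$$C(m)=\frac{G(m)-(1-m)G(0)-mG(1)}{m(1-m)},$$
$$t_1(m)=\langle g(m),o\rangle+mC(m)+G(0)-P,$$
$$t_2(m)=-\langle g(m),\bar o\rangle+(1-m)C(m)+G(1)-P.$$
Write $t=t_1+t_2$ and $e(m)=\sigma+t(m)$. Direct calculation gives
$$t=\langle g,s\rangle+C-D,\qquad m(1-m)C'=t_1-t_2,\qquad C(\tfrac12)-D=4G(\tfrac12)-I.\tag{1}$$

The next lemma uses only the fact that the gradient is nonincreasing.

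**Lemma 4.** *We have $t_1,t_2\ge0$. Moreover, for $m\in[0.1,0.9]$ and vectors $x,y$ with $0.1\le y\le m\le x\le0.9$,*
$$\|o\,(\nabla G(x;m)-g(m))\|_1\le10t_1(m),\qquad\|\bar o\,(\nabla G(m;y)-g(m))\|_1\le10t_2(m).$$

*Proof.* By concavity, $G(1;m)\ge(1-m)P+mG(1)$. Hence
$$(1-m)t_1(m)\ge G(m)+(1-m)\langle g(m),o\rangle-G(1;m)=\int_m^1\langle g(m)-\nabla G(\xi;m),o\rangle\,d\xi .$$
The contribution of every coordinate to the integrand is non-negative and nondecreasing in $\xi$. Thus $t_1\ge0$, and the integrand at $\xi=0.9$ is at most $10t_1(m)$. Replacing $0.9$ by $x$ only decreases each contribution. The argument for $t_2$ is symmetric, and starts from $G(m;0)\ge mP+(1-m)G(0)$. ∎

**Lemma 5.** *We have $M\ge1/2-O(\varepsilon)$ and $\int_{0.1}^{0.9}\pi(m)\langle g(m),s\rangle\,dm\le O(\sigma)$.*

*Proof.* Apply Lemma 3 with $\eta=0$. On both paths, $J(0)=I$ and $J(1)\le4M$. The first path gives
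$$4M\ge I+\frac14\int_0^1\langle A+B,b^2\rangle\,d\tau-\varepsilon^2,$$
which proves the first claim. Let $\omega'=g(0.01)-g(0.99)$. For $\tau\le0.01$ we have $A+B\ge\omega'$, and therefore $\langle\omega',b^2\rangle=O(\sigma)$.

On the second path, dropping the non-negative term gives
$$\int_{0.2}^1\pi(\tau/2)\,\langle\nabla G(X)+\nabla G(Y),b\rangle\,d\tau\le O(\sigma).\tag{2}$$
Here $X=\tau/2+c(\tau)b$, where $c(0)=0$ and $0\le c'\le3/8$. For $\theta\in[0,1]$, let $X_\theta=\tau/2+\theta c(\tau)b$. For $\tau\in[0.2,1]$, every coordinate of $X_\theta$ lies in $[0.01,0.99]$ and increases at a speed of at least $1/8$. The Hessian is symmetric with nonpositive entries, so
$$|b^{\top}\nabla^2G(X_\theta)b|\le\sum_{i,j}|\partial_{ij}G(X_\theta)|\,b_i^2\le-8\frac{d}{d\tau}\langle\nabla G(X_\theta),b^2\rangle .$$
Integrating over $\tau$ and $\theta$ shows that replacing $\nabla G(X)$ by $g(\tau/2)$ changes (2) by at most $8\langle\omega',b^2\rangle=O(\sigma)$. In the same way, we may replace $\nabla G(Y)$ by $g(1-\tau/2)$. The left hand side becomes $2\int_{0.1}^{0.9}\pi\langle g,b\rangle\,dm$, and calibration lets us replace $b$ by $s$. ∎

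Let $\ell(m)=P-G(0)-mD$.

**Lemma 6.** *We have $\int_{0.1}^{0.9}t(m)\,dm=O(\sigma)$ and $G(1/2)\ge1/2-O(\sigma)$. For $m\in[0.1,0.9]$, we also have $C(m)=D+O(\sigma)$ and*
$$\langle g(m),o\rangle=\ell(m)+t_1(m)+O(\sigma),\qquad\langle g(m),\bar o\rangle=\ell(m)-t_2(m)+O(\sigma).$$

*Proof.* Let $\Theta(m)=|\int_{1/2}^mt|$. By (1), $|C'|\le12t$ on $[0.1,0.9]$, and $C(1/2)-D\le5\sigma$. Hence $\langle g,s\rangle\ge t-12\Theta-5\sigma$.

Moving away from $1/2$ in either direction, the derivative of $\pi\Theta$ is $\pi(t-12\Theta)$. Therefore
$$\int_{0.1}^{0.9}\pi\langle g,s\rangle\,dm\ge e^{-4.8}\int_{0.1}^{0.9}t\,dm-5\sigma ,$$
and Lemma 5 proves the first claim.

It follows that $C$ varies by $O(\sigma)$ on the interval, so $C-D\le O(\sigma)$. On the other hand, $C-D\ge-\langle g,s\rangle$. By Lemma 5, the $\pi$-weighted average of $C-D$ is thus at least $-O(\sigma)$. This proves $C=D+O(\sigma)$. The remaining claims follow from (1) and the definitions of $t_1$ and $t_2$. ∎

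In particular, $\|W\|_1=2D+O(\sigma)=O(1)$ and $\langle\gamma,s\rangle=O(\sigma)$. Lemma 6 controls only two sums of coordinates of the gradient. The next lemma controls the whole vector.

**Lemma 7.** *For $m\in[0.3,0.7]$, we have $\|g(m)-\gamma+(m-1/2)W\|_1=O(e(m))$.*

*Proof.* Fix $\mu\in[0.2,0.3]$, let $\mu'=\mu+1/2$, and write $m=(1-\theta)\mu+\theta\mu'$. Set
$$\Delta=g(m)-(1-\theta)g(\mu)-\theta g(\mu'),\qquad E=e(\mu)+e(m)+e(\mu').$$
Let $v$ be the indicator of the elements $i\in OPT$ with $\Delta_i<0$. For $y\in\{\mu,m,\mu'\}$, the two bounds of Lemma 4 give
$$G(\mu'+v/10;\,y)=G(\mu')-(\mu'-y)\langle g(\mu'),\bar o\rangle+\langle g(y),v\rangle/10+O(E).$$
The left hand side is concave in $y$, and the first two terms on the right are affine in $y$. Thus $\langle\Delta,v\rangle\ge-O(E)$. Lemma 6 gives $\langle\Delta,o\rangle=O(E)$, and together these imply $\|o\Delta\|_1=O(E)$.

For the other coordinates, let $v$ indicate the elements $i\notin OPT$ with $\Delta_i>0$. For $x\in\{\mu,m,\mu'\}$,
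$$G(x;\,\mu-v/10)=G(\mu)+(x-\mu)\langle g(\mu),o\rangle-\langle g(x),v\rangle/10+O(E).$$
Concavity in $x$ gives $\langle\Delta,v\rangle\le O(E)$, and hence $\|\bar o\Delta\|_1=O(E)$. Averaging over $\mu$ and using Lemma 6 completes the proof. ∎

We can now leave the diagonal.

**Lemma 8.** *If $\|d\|_\infty\le0.1$, then*
$$\langle\nabla G(\tfrac12+d),s\rangle\ge\langle Wd,s\rangle-O(\sigma),\tag{3}$$
$$G(\tfrac12+d)\ge G(\tfrac12)+\langle\gamma,d\rangle-\tfrac12\langle W,d^2\rangle-O(\sigma).\tag{4}$$

*Proof.* Let $z=1/2+d$, and define
$$q(m)=(1-m)G(0)+mG(1)+m(1-m)D-(m-\tfrac12)\ell(m).$$
This function is affine, with slope $\ell(1/2)$. For $m\in[0.6,0.7]$, Lemmata 4 and 6 give
$$G(m;z)=G(m)+\langle g(m),\bar o(z-m)\rangle+O(e(m))=q(m)+\langle g(m),\bar od\rangle+O(e(m)).$$
For $m\in[0.6,0.65]$, monotonicity of the gradient gives
$$\langle\nabla G(z),o\rangle\ge20\,[G(m+0.05;z)-G(m;z)].$$
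Averaging over $m$ and using Lemma 7, we get
$$\langle\nabla G(z),o\rangle\ge\ell(\tfrac12)-\langle W,\bar od\rangle-O(\sigma).$$
Similarly, $G(z;m)=q(m)+\langle g(m),od\rangle+O(e(m))$ for $m\in[0.3,0.4]$. The corresponding difference quotients are upper bounds, so
$$\langle\nabla G(z),\bar o\rangle\le\ell(\tfrac12)-\langle W,od\rangle+O(\sigma).$$
Subtracting the two bounds proves (3).

For (4), start at $1/2$ and move every coordinate at unit speed until it reaches its value in $z$. At time $\kappa$, the gradient lies between $g(1/2+\kappa)$ and $g(1/2-\kappa)$. By Lemma 7, the derivative of the value is at least
$$\sum_{i:\,|d_i|>\kappa}\big(\mathrm{sign}(d_i)\gamma_i-\kappa W_i\big)-O\big(e(\tfrac12+\kappa)+e(\tfrac12-\kappa)\big).$$
Integrating over $\kappa\in[0,0.1]$ gives (4). ∎

*Proof (of Theorem 4).* Fix $a$, and write $u=u^a$, $r=b-au$ and $z_\kappa=1/2+\kappa u$. Note that $|r|\le1$ and $ub=au^2+|r|$. By (3) and calibration,
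$$\int_0^{0.1}\langle\nabla G(z_\kappa),b\rangle\,d\kappa\ge\frac{\langle W,ub\rangle}{200}-O(\sigma).$$
Since $g(1/2+\kappa)\le\nabla G(z_\kappa)\le g(1/2-\kappa)$, Lemma 7 gives
$$\int_0^{0.1}\langle\nabla G(z_\kappa),r\rangle\,d\kappa\le\frac{\langle\gamma,r\rangle}{10}+\frac{\langle W,|r|\rangle}{200}+O(\sigma).$$
Calibration also gives $\langle\gamma,b\rangle=O(\sigma)$, so $\langle\gamma,r\rangle=-a\langle\gamma,u\rangle+O(\sigma)$. Subtracting the two inequalities and dividing by $a$, we get
$$G(\tfrac12+\tfrac u{10})-G(\tfrac12)\ge\frac{\langle W,u^2\rangle}{200}+\frac{\langle\gamma,u\rangle}{10}-O(\sigma/a).$$
On the other hand, (4) gives
$$G(\tfrac12-\tfrac u{20})-G(\tfrac12)\ge-\frac{\langle W,u^2\rangle}{800}-\frac{\langle\gamma,u\rangle}{20}-O(\sigma).$$
Both points are candidates, so by Lemma 6 both left hand sides are at most $O(\sigma)$. Adding twice the second inequality to the first yields $\langle W,u^2\rangle=O(\sigma/a)$.

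Consequently, the elements with $a\le|b_i|<2a$ contribute $O(\sigma)$ to $\langle W,|b|\rangle$. The elements with $|b_i|<\varepsilon$ contribute $O(\varepsilon)$. Summing over $a$,
$$|\langle h,s\rangle|\le\langle W,|b|\rangle+\varepsilon^2=O(\sigma\log(1/\varepsilon)).$$
The bound on $M$ was proved in Lemma 5. ∎

## 4 The Hinted Algorithm

A belief $b\in[-1,1]^{\mathcal E}$ defines a restriction $G_b$ as follows. The free elements are $N=\{i:|b_i|\le2\sqrt\lambda\}$, and every other coordinate is fixed to $1/2+(1+\lambda)b_i/4$. This is the outcome of the shrinking path for $F$ on $\mathcal E-N$ with steering $(1+\lambda)b/4$, which we call the *fixing path*.

Let $g$ and $W$ refer to $G_b$. For a vector $v$, let $\psi(v)$ be $v$ clipped to $[-3\delta W,3\delta W]$, and let $\chi(v)=v-\psi(v)$. Let $\bar g$ be the average of $g$ over $[1/2-\delta,1/2+\delta]$. We identify sets with their indicator vectors.

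> **Hinted Algorithm for NSM** $(f,S,\varepsilon)$:
> 1. Apply Lemma 2 with two tests: the test of the fixing path, and $\chi(\bar g)$ extended by zeros outside $N$. Perform Steps 2–4 for every listed belief $b$, with $G=G_b$.
> 2. Draw $m$ uniformly from $[1/2-\delta,1/2+\delta]$. Form a set $T\subseteq N$, deciding independently for every element. With probability $1-2\delta$, copy its status from $S$. Otherwise, include it with probability $1/2+(1-\lambda)(m-1/2)/(2\delta)$.
> 3. Run Calibrated Rounding on $G$ with $h=\psi(v)/(3\delta)$, for each $v\in\{\bar g,\ \nabla G(R(m)),\ \nabla G(T)\}$.
> 4. Draw sets $U\subseteq V\subseteq N$. Every element is independently put in $U$ with probability $1/2-2\delta$, and in $V-U$ with probability $4\delta$. Run randomized double greedy on $G$ between $U$ and $V$, in a uniformly random order.
> 5. Return the best point found.

From now on, $G$ is the restriction defined by the calibrated belief of Step 1. It does not depend on the hint. Given $m$, the set $T$ is therefore distributed as $R(z_m)$, where
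$$z_m=\lambda o+(1-\lambda)m .$$

**Lemma 9.** *We have $I+\lambda D\ge2+2\lambda-O(\varepsilon^2)$. In particular, $G$ is admissible.*

*Proof.* Apply Lemma 3 to the fixing path with $\eta=\lambda$, and replace $s$ by $b$. The first inner product vanishes. The second is non-negative, since $(1+\lambda)^2b_i^2/4\ge\lambda$ outside $N$. Now $J(1)=I+\lambda D$ and $J(0)\ge2(1+\lambda)F(o)$, so Lemma 1 gives the inequality. Admissibility follows from $D\le2$. ∎

If the expected value of the output exceeds $1/2+\varepsilon$, there is nothing to prove. *For the rest of the section we assume that it does not.*

Every call of Step 3 on $G$ has $M\ge1/2-O(\varepsilon)$, and thus $\sigma\le M-1/2+O(\varepsilon)$. By our assumption, $\mathbb E[\sigma]=O(\varepsilon)$. Theorem 4 then gives, for each of the three vectors $v$,
$$\mathbb E\,|\langle\psi(v),s\rangle|=O(\varepsilon\delta\log(1/\varepsilon)).\tag{5}$$
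Moreover, some execution has $\sigma=O(\varepsilon)$. The conclusions of Lemmata 6–8 concern only $G$, so they hold with $\sigma=O(\varepsilon)$.

**Lemma 10.** *We have $e(m)=O(\sqrt\varepsilon)$ for all $m\in[0.3,0.7]$, and $\|(|\gamma|-\delta W)_+\|_1=O(\varepsilon/\delta)$.*

*Proof.* Since $\langle g(m),o\rangle$ is nonincreasing, Lemma 6 gives $t_1(m)\le t_1(m')+O(\sqrt\varepsilon)$ for $m'\in[m-\sqrt\varepsilon,m]$. Average over $m'$ and use $\int t=O(\varepsilon)$. For $t_2$, use the interval to the right of $m$.

The second claim follows from (4) applied to the candidate $1/2+d^*$, together with $G(1/2)\ge1/2-O(\varepsilon)$. ∎

Next we show that the gradient at a random set is close to its expectation.

**Lemma 11.** *For $m=1/2\pm2\delta$, we have $\mathbb E\|\nabla G(R(m))-g(m)\|_1=O(\delta^2)$.*

*Proof.* Let $m=1/2-2\delta$. In Step 4, $U$ is distributed as $R(m)$ and $V$ as $R(1-m)$. Double greedy maintains sets $X\subseteq Y$, initially $U$ and $V$. Consider the potential $2G(Y;X)+G(X)+G(Y)$. By Lemmata 6 and 10,
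$$G(1-m;m)\ge(1-m)P+mG(1)-m\langle g(m),o\rangle=P-m(1-m)D-O(\sqrt\varepsilon),$$
$$G(m)+G(1-m)=G(0)+G(1)+2m(1-m)D+O(\varepsilon).$$
Hence the expected initial potential is at least $I-O(\sqrt\varepsilon)$. The final potential is four times the value found, so its expectation is at most $2+4\varepsilon$. The expected total increase is therefore $O(\sqrt\varepsilon)$.

When element $i$ is processed, let $A_i=\partial_iG(X)$ and $B_i=-\partial_iG(Y)$, and let $\alpha_i$ and $\beta_i$ be their positive parts. The element is added to $X$ with probability $p=\alpha_i/(\alpha_i+\beta_i)$, and is otherwise removed from $Y$. If $\alpha_i=\beta_i=0$, then $A_i=B_i=0$, the choice is arbitrary, and we read the fraction below as $0$. As in [4], the expected increase of the potential is at least
$$pA_i+(1-p)B_i-2\max\{(1-p)A_i,\,pB_i\}=\frac{(\alpha_i-\beta_i)^2}{\alpha_i+\beta_i}.$$
The expected increase of $G(X)+G(Y)$ is at least $(\alpha_i+\beta_i)/2$, so $\mathbb E\sum_i(\alpha_i+\beta_i)\le4$. Also, $A_i+B_i\ge0$ implies $|A_i-B_i|\le2|\alpha_i-\beta_i|$. The Cauchy–Schwarz inequality now gives
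$$\mathbb E\sum_{i\in V-U}|A_i-B_i|=O(\varepsilon^{1/4}).$$

Generate the order by giving the elements of $V-U$ independent uniform times in $[0,4\delta]$. Let $K$ contain the elements whose time is at most $\kappa=\varepsilon^{1/8}$. Every element of $N$ is in $K$ with probability $\kappa$, and for $i\in K$,
$$\partial_iG(U\cup K)\le A_i\le\partial_iG(U),\qquad-\partial_iG(V-K)\le B_i\le-\partial_iG(V).$$
By multilinearity, these four bounds do not depend on the status of $i$ itself. Therefore
$$\kappa\,\mathbb E\|\nabla G(U)+\nabla G(V)\|_1\le O(\varepsilon^{1/4})+\kappa\|g(m)-g(m+\kappa)\|_1+\kappa\|g(1-m-\kappa)-g(1-m)\|_1 .$$
Both norms on the right are $O(\kappa)$, by Lemmata 7 and 10. We conclude that
$$\mathbb E\|\nabla G(U)+\nabla G(V)\|_1=O(\varepsilon^{1/8})=O(\delta^3).\tag{6}$$

The indicators of $i\in U$ and $i\in V$ have correlation $m/(1-m)\le1-4\delta$. The maximal correlation of a sequence of independent pairs equals the largest maximal correlation of a single pair [17]. Hence any function of $U$ and any function of $V$ have correlation at most $1-4\delta$. In particular, for $0/1$ functions $Z(U)$ and $Z'(V)$,
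$$\Pr[Z\ne Z']\ge\mathrm{Var}(Z-Z')\ge4\delta\,(\mathrm{Var}\,Z+\mathrm{Var}\,Z').$$
Apply this to the indicators of $\partial_iG(U)>x$ and $-\partial_iG(V)>x$, and integrate over $x$. For a real random variable $L$ with an independent copy $L'$,
$$2\int\mathrm{Var}(1_{L>x})\,dx=\mathbb E|L-L'|\ge\mathbb E|L-\mathbb EL| .$$
Summing over $i$, the left hand side of (6) is at least
$$2\delta\big(\mathbb E\|\nabla G(U)-g(m)\|_1+\mathbb E\|\nabla G(V)-g(1-m)\|_1\big),$$
and the lemma follows. ∎

In what follows, $m$ is the random number drawn in Step 2.

**Lemma 12.** *For $z\in[1/2-2\delta,1/2+2\delta]^N$, we have $\|\nabla G(z)\|_1=O(\delta)$. Moreover, both $\langle\bar g,s\rangle$ and $\mathbb E_m\langle\nabla G(z_m),s\rangle$ are $O(\varepsilon\delta\log(1/\varepsilon))$ in absolute value.*

*Proof.* Let $\Psi(z)=\mathbb E\,\psi(\nabla G(R(z)))$ and $\Xi(z)=\mathbb E\,\chi(\nabla G(R(z)))$. By multilinearity, $\nabla G=\Psi+\Xi$.

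Lemmata 7, 10 and 11 give
$$\|\Xi(\tfrac12\pm2\delta)\|_1=O(\sqrt\varepsilon+\varepsilon/\delta+\delta^2)=O(\delta^2).$$
Since $\chi$ is nondecreasing, $\Xi$ is nonincreasing. Thus $\|\Xi(z)\|_1=O(\delta^2)$ throughout the stated cube. Together with $|\Psi|\le3\delta W$, this proves the first claim.

By Lemmata 6 and 7, $\|\bar g-\gamma\|_1=O(\varepsilon/\delta)$, so Lemma 10 gives $\|\chi(\bar g)\|_1=O(\varepsilon/\delta)$. The belief of Step 1 is calibrated for $\chi(\bar g)$ and is bounded by $2\sqrt\lambda$ on $N$. Hence
$$|\langle\chi(\bar g),s\rangle|=O(\varepsilon^{3/2}/\delta)=O(\varepsilon\delta).$$
Adding (5) for $v=\bar g$ proves the bound on $\langle\bar g,s\rangle$.

Finally,
$$\mathbb E_m\nabla G(z_m)=\bar g+\mathbb E_m[\Psi(z_m)-\Psi(m)]+\mathbb E_m[\Xi(z_m)-\Xi(m)].$$
The inner product of the middle term with $s$ is bounded by (5), applied to the other two vectors of Step 3. For the last term, let $\Phi(x)=\langle\Xi(x),1\rangle$ for scalar $x$. Both $z_m$ and $m$ lie between $m-\lambda$ and $m+\lambda$, so
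$$\|\Xi(z_m)-\Xi(m)\|_1\le\Phi(m-\lambda)-\Phi(m+\lambda).$$
When we average over $m$, everything cancels except two intervals of length $2\lambda$, on which $|\Phi|=O(\delta^2)$. The average is therefore $O(\lambda\delta^2/\delta)=O(\varepsilon\delta)$. ∎

It remains to use the structural similarity of $z_m$ to $OPT$.

*Proof (of Theorem 1).* The function $\tilde G(x)=G(\lambda o+(1-\lambda)x)$ has a nonincreasing gradient, and $\tilde G(o)=P$. Define $\tilde C$ and $\tilde D$ for it as before. By Lemma 4 and (1),
$$0\le(1-\lambda)\langle\nabla G(z_m),s\rangle+\tilde C(m)-\tilde D.\tag{7}$$
We compare the two functions through the identity
$$C(m)-D=\frac{G(m)}{m(1-m)}-\frac{1-m}{m}G(0)-\frac{m}{1-m}G(1)-2P .$$
Concavity gives $\tilde G(0)\ge G(0)+\lambda(P-G(0))$ and $\tilde G(1)\ge G(1)+\lambda(P-G(1))$. Lemma 12 gives $\tilde G(m)=G(z_m)=G(m)+O(\lambda\delta)$. Since $|m-1/2|\le\delta$, it follows that
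$$\tilde C(m)-\tilde D\le C(m)-D-\lambda D+O(\varepsilon\delta).$$
By (1) and Lemmata 6 and 12,
$$\int_{1/2-\delta}^{1/2+\delta}t=2\delta\,(\langle\bar g,s\rangle+O(\varepsilon))=O(\varepsilon\delta).$$
As $|C'|\le12t$, this implies $C(m)-D=4G(1/2)-I+O(\varepsilon\delta)$.

Substitute these bounds into (7) and average over $m$. Lemmata 9 and 12 give
$$4G(\tfrac12)\ge I+\lambda D-O(\varepsilon\delta\log(1/\varepsilon))\ge2+4\varepsilon-O(\varepsilon^{25/24}\log(1/\varepsilon)).$$
The point $1/2$ is a candidate, and $25/24>1.04$, so the ratio follows. Each list has size $2^{\mathrm{poly}(1/\varepsilon)}$, and all the other operations take time $\mathrm{poly}(n,1/\varepsilon)$. ∎

## A Proofs of Theorems 2 and 3(a)

We may assume that $n$ is even, since a dummy element handles odd $n$. Fix $w\in(0,1/2)$, and define
$$\varphi(m)=\begin{cases}2m(1-m)-2w^2&\text{if }w\le m\le1-w,\\(2-4w)\min\{m,1-m\}&\text{otherwise.}\end{cases}$$
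This function is non-negative, concave and continuously differentiable. For a set $O$ of size $n/2$, let $d(T)=(|T\cap O|-|T-O|)/n$, so that $T$ agrees with $O$ on a $1/2+d(T)$ fraction of the elements. Define
$$f_O(T)=\varphi(|T|/n)+2(|d(T)|-w)_+^2 .$$

**Lemma 13.** *The function $f_O$ is non-negative and submodular, and $O$ maximizes it. If $|d(T)|\le w$, then $f_O(T)=\varphi(|T|/n)\le(1/2+w)f_O(O)$.*

*Proof.* View $f_O$ as a function of $x=2|T\cap O|/n$ and $y=2|T-O|/n$. It is continuously differentiable and piecewise quadratic on $[0,1]^2$.

Where $|d|<w$, all the second derivatives equal $\varphi''/4\le0$. Where $|d|>w$, we necessarily have $w<(x+y)/2<1-w$. There the pure second derivatives are $0$ and the mixed one is $-2$. Thus the gradient is nonincreasing, which implies submodularity.

The set $O$ maximizes both summands, and $f_O(O)=1-2w$. Finally, $\varphi\le1/2-2w^2=(1/2+w)(1-2w)$. ∎

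Choose $O$ uniformly among the sets of size $n/2$. Consider an algorithm that makes at most $Q$ queries, and run it with the answers $\varphi(|T|/n)$. Its queries and its output then depend only on its coins and on the hint, if there is one. Unless one of these $Q+1$ sets has $|d|>w$, this run coincides with the run on $f_O$. Suppose that each of them has $|d|>w$ with probability at most $\rho$. By Lemma 13, the approximation ratio is at most
$$1/2+w+(Q+1)\rho.\tag{8}$$
To bound $\rho$, we may let $O$ be uniform among all sets and multiply by $n+1$, because such a set has size $n/2$ with probability at least $1/(n+1)$.

*Proof (of Theorem 2).* We may assume that $\varepsilon+\zeta\le1/2$. Take $w=\varepsilon+\zeta/2$. Given the hint, a uniform $O$ agrees with any fixed set independently on every element, with probabilities in $[1/2-\varepsilon,1/2+\varepsilon]$. Hoeffding's inequality gives $\rho\le2(n+1)e^{-\zeta^2n/2}$, and the theorem follows from (8). ∎

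*Proof (of Theorem 3(a)).* Take $w=\alpha-1/2-1/n$. The binomial tail bound gives
$$\rho\le2(n+1)\,2^{-(1-H(\alpha-1/n))n}=O_\alpha\big(n\,2^{-(1-H(\alpha))n}\big).$$
By (8), a ratio of $\alpha$ requires $(Q+1)\rho\ge1/n$. ∎

## B Proof of Theorem 3(b)

Choose $\varepsilon'=\varepsilon+O(\varepsilon^{1.04})$ so that Theorem 1 gives a ratio of at least $1/2+\varepsilon+2\varepsilon^2$ with an $\varepsilon'$-hint, and let $p=1/2+\varepsilon'$. Call a run *successful* if it outputs a set of value at least $1/2+\varepsilon+\varepsilon^2$. Since all values are at most $1$, a run with a genuine hint is successful with probability at least $\varepsilon^2$.

By Chebyshev's inequality, the hint agrees with $OPT$ on at most $pn+\sqrt n/\varepsilon$ elements, except with probability $\varepsilon^2/4$. Since $\log(p/(1-p))=O(\varepsilon)$, each such set is drawn with probability at most $2^{-H(p)n+O(\sqrt n)}$. Hence a run that receives a uniformly random set in place of the hint is successful with probability at least
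$$\rho=\tfrac34\,\varepsilon^2\,2^{-(1-H(p))n-O(\sqrt n)} .$$
Perform $\lceil2\ln(1/\varepsilon)/\rho\rceil$ independent runs and return the best set. Some run is successful with probability at least $1-\varepsilon^2$, so the expected value is at least $1/2+\varepsilon$. Finally, $(1-H(p))\ln2=2\varepsilon^2+O(\varepsilon^{2.04})$, and for fixed $\varepsilon$ all the other factors in the running time are $e^{o(n)}$. ∎
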